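\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathrsfs,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\hess}{\nabla^2}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ufun}{\mathscr{E}}
\newcommand{\uspace}{\mathscr{S}}
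\newcommand{\utime}{\mathscr{T}}

\title{\textbf{A Second Energy Gives a Short Proof that\\ Accelerated Gradient Descent Escapes Saddle Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Netrapalli and Jordan showed that perturbed accelerated gradient descent visits an $\epsilon$-second-order stationary point within $\tilde O(\epsilon^{-7/4})$ iterations. Later work obtained this rate more simply, but by changing the algorithm or by returning an average of the iterates. We give a short, self-contained proof for the original algorithm, with its original parameters and its actual iterates. The main step is an energy estimate for the recursion satisfied by the \emph{momentum}. This one inequality replaces the splitting into convex and nonconvex subspaces, and the estimates of oscillating sums, that make up most of the original proof. The argument also lowers the logarithmic factor from the sixth power to the fourth. We make explicit two provisos on the parameters that the original statement needs; both hold automatically for small $\epsilon$.
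\end{abstract}

\section{Introduction}

In nonconvex optimization a small gradient is a weak certificate, because saddle points have small gradients too. One therefore asks for a second-order stationary point, where the Hessian is also nearly positive semidefinite. Gradient descent with occasional random perturbations finds such a point in $\tilde O(\epsilon^{-2})$ iterations~\cite{jin17}. Jin, Netrapalli and Jordan~\cite{jnj} improved this to $\tilde O(\epsilon^{-7/4})$ with a single-loop method, PAGD (Algorithm~\ref{algo}). It combines Nesterov's accelerated gradient descent (AGD) with perturbations and with negative curvature exploitation (NCE), a safeguard inspired by~\cite{carmon}.

\begin{algorithm}[t]
\caption{PAGD$(\x_0,\eta,\theta,\gamma,s,r,\utime)$, from~\cite{jnj}}\label{algo}
\begin{algorithmic}[1]
\State $\bv_0\gets 0$
\For{$t=0,1,\ldots$}
\If{$\norm{\grad f(\x_t)}\le\epsilon$ and none of the previous $\utime$ iterations was perturbed}
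\State $\x_t\gets \x_t+\xi_t$, with $\xi_t$ uniform in the ball $\ball(0,r)$ \Comment{perturbation}
\EndIf
\State $\y_t\gets\x_t+(1-\theta)\bv_t$, \quad $\x_{t+1}\gets\y_t-\eta\grad f(\y_t)$, \quad $\bv_{t+1}\gets\x_{t+1}-\x_t$ \Comment{AGD}
\If{$\bv_t\ne0$ and $f(\x_t)\le f(\y_t)+\ip{\grad f(\y_t)}{\x_t-\y_t}-\frac\gamma2\norm{\x_t-\y_t}^2$} \Comment{NCE}
\State $\bv_{t+1}\gets0$, \quad $\q\gets s\bv_t/\norm{\bv_t}$
\State $\x_{t+1}\gets\x_t$ if $\norm{\bv_t}\ge s$; otherwise $\x_{t+1}\gets$ a minimizer of $f$ on $\{\x_t+\q,\ \x_t-\q\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm is short, but its analysis rests on fifteen auxiliary lemmas about $2\times2$ momentum matrices and related sums. The hardest part is to show that the method makes fast progress for as long as its iterates have large gradients. This raises the question: \textbf{Can that progress be proved without following the iterates through each eigendirection of the Hessian?}

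We show that it can. The resulting proof consists of three lemmas and a corollary. It uses only calculus and linear algebra, and no result of~\cite{jnj} is assumed.

\subsection{Related Work}

Table~\ref{tab} lists the analyses closest to ours.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Analysis} & \textbf{Algorithm} & \textbf{Stationarity} & \textbf{Certified point}\\
\midrule
Marumo and Takeda~\cite{mt} & restarted AGD & first-order & an average\\
Ushiyama and Sato~\cite{us} & velocity control & first-order & an average\\
Li and Lin~\cite{ll} & perturbed restarted AGD & second-order & an average\\
Zhang and Li~\cite{zl} & AGD with curvature search & second-order & an iterate\\
Jin et al.~\cite{jnj} & PAGD & second-order & an iterate\\
\textbf{This paper} & PAGD & second-order & an iterate\\
\bottomrule
\end{tabular}
\caption{Some analyses giving the rate $\epsilon^{-7/4}$, up to logarithmic factors.}\label{tab}
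\end{table}

\textbf{Averaged iterates:} The closest earlier simplification is that of Li and Lin~\cite{ll}. They restart AGD and bound the gradient at an average of the iterates, which gives an elementary first-order analysis with no logarithmic factor. Their Remark~1 notes that averaging also simplifies the analysis of the method of~\cite{jnj}, and that a guarantee for an unaveraged iterate can be had by returning to the more complicated techniques of~\cite{jnj}. Averages are also the certified points in~\cite{mt}, in the continuous-time analysis of~\cite{omt}, and in the recent restart-free methods of~\cite{hermant,us}. Averaging does not suffice for PAGD, which adds a perturbation only when the gradient at the \emph{current iterate} is small.

\textbf{Second-order guarantees:} Li and Lin also treat a perturbed version of their method. They obtain a sixth power of the logarithm, by an escape argument that follows~\cite{jnj}. Zhang and Li~\cite{zl} get a better dependence on the dimension than ours by adding a search for negative curvature to the algorithm. For the iterations with large gradient they follow~\cite{jnj}. We know of no earlier short proof for PAGD itself.

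\subsection{Main Techniques}

The Hamiltonian, the ``improve or localize'' principle and the division into two scenarios come from~\cite{jnj}. The coupling of two trajectories near a saddle comes from~\cite{jin17,jnj}. Our contributions are the following.

\textbf{An energy for the momentum:} As motivation, consider $\ddot\x+\theta\dot\x+\grad f(\x)=0$ with a constant Hessian $\bH$. The velocity $\bv=\dot\x$ satisfies $\ddot\bv+\theta\dot\bv+\bH\bv=0$. With $\bu=\dot\bv+\frac\theta2\bv$, the quantity
\[
V=\norm{\bu}^2+\bv^\top\bigl(\bH-\tfrac{\theta^2}{4}\I\bigr)\bv
\qquad\text{satisfies}\qquad \dot V=-\theta V,
\]
whatever the spectrum of $\bH$. Since $\grad f(\x)=-\bu-\frac\theta2\bv$, this controls the gradient provided the second term of $V$ is not very negative. That term measures the curvature along the momentum, and the curvature along the momentum is exactly what the NCE test checks. Differentiating an equation to get a higher-order energy, and shifting the derivative by a multiple of the unknown, are classical devices for wave equations~\cite{evans,temam}. We find a discrete version for Nesterov's scheme and combine it with the NCE test.

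\textbf{A shorter coupling estimate:} Near a saddle we keep the strategy of~\cite{jnj}, which compares the difference of two trajectories with its linearization. All that is needed about the linearization can be read from the sign of one quadratic polynomial at a few points.

\section{Preliminaries}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\ball(\z,R)$ for the closed ball with center $\z$ and radius $R$. The function $f:\mathbb R^d\to\mathbb R$ is twice differentiable, with finite infimum $f^\star$. Logarithms are natural.

The \emph{iterate} $\x_t$ of Algorithm~\ref{algo} is the point held at the start of iteration $t$, before any perturbation. The condition $\bv_t\neq0$ in the NCE test is implicit in~\cite{jnj}, since the direction $\q$ is otherwise undefined.

\subsection{Nonconvex Setting}
\begin{definition}
The function $f$ is \textbf{$\ell$-smooth} if $\grad f$ is $\ell$-Lipschitz, and \textbf{$\rho$-Hessian Lipschitz} if $\hess f$ is $\rho$-Lipschitz.
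\end{definition}
\begin{definition}[\cite{np}]
A point $\x$ is an \textbf{$\epsilon$-second-order stationary point} if $\norm{\grad f(\x)}\le\epsilon$ and $\lambda_{\min}(\hess f(\x))\ge-\sqrt{\rho\epsilon}$.
\end{definition}

\section{Main Result}\label{sec:result}

\noindent\textbf{Setting of hyperparameters:} With $\kappa=\ell/\sqrt{\rho\epsilon}$, a constant $c$ and a logarithmic factor $\chi$, we use the values of~\cite{jnj}:
\begin{equation}\label{eq:param}
\eta=\frac1{4\ell},\quad \theta=\frac1{4\sqrt\kappa},\quad \gamma=\frac{\theta^2}{\eta},\quad s=\frac{\gamma}{4\rho},\quad \utime=c\chi\sqrt\kappa,\quad r=\eta\epsilon\,\chi^{-5}c^{-8}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $f$ be $\ell$-smooth and $\rho$-Hessian Lipschitz. Let $0<\delta<1$, $0<\epsilon\le\ell^2/\rho$ and $\Delta_f\ge f(\x_0)-f^\star$. Suppose that $c\ge1000$, $\chi\ge1$ and
\begin{equation}\label{eq:log}
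c\chi\ge100\log\Lambda,\qquad\text{where }\ \Lambda=\frac d\delta\Bigl(\kappa+\frac{\ell\Delta_f}{\epsilon^2}\Bigr).
\end{equation}
Run Algorithm~\ref{algo} with the parameters~\eqref{eq:param}. With probability at least $1-\delta$, some iterate $\x_t$ with
\begin{equation}\label{eq:bound}
t=O\Bigl(\utime+\frac{\ell^{1/2}\rho^{1/4}\,(f(\x_0)-f^\star)}{\epsilon^{7/4}}\,(c\chi)^4\Bigr)
\end{equation}
is an $\epsilon$-second-order stationary point. The implied constant is absolute.
\end{theorem}

For example, $c=1000$ and $\chi=\max\{1,\log\Lambda\}$ are always admissible.

\medskip
\noindent\textbf{Comparison with the original statement:} Theorem~3 of~\cite{jnj} takes $\chi=\max\{1,\log A\}$ with $A=d\ell\Delta_f/(\rho\epsilon\delta)$, and a large constant $c$. Its bound is the second term of~\eqref{eq:bound} with $\chi^6$ in place of $\chi^4$. Theorem~\ref{thm:main} gives that conclusion, for that $\chi$, under two provisos.
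\begin{itemize}
\item Condition~\eqref{eq:log} holds; $\Lambda\le A^{10}$ is enough. The original proof uses this condition, up to constants, in its Lemmas~17 and~18.
\item The bound allows at least one window of $\utime$ iterations; $f(\x_0)-f^\star\ge\sqrt{\epsilon^3/\rho}$ is enough. The original proof also counts whole windows.
\end{itemize}
Unless $\x_0$ is already a minimizer, both provisos hold for all $\epsilon$ below a threshold independent of $d$ and $\delta$. Neither can simply be deleted: Appendix~\ref{app:examples} shows that the statement would then be false.

\section{Overview of Analysis}\label{sec:overview}

This section states the ingredients, and Appendices~\ref{app:ham} and~\ref{app:main} prove them in full.

We first fix units. Replace $f(\x)$ by $\eta a^{-2}f(a\x)$ and $\epsilon$ by $\eta\epsilon/a$, where $a=1/(\eta\rho)$, and keep $c$ and $\chi$. This divides the iterates by $a$. It preserves $\kappa$, $\Lambda$, second-order stationarity and the bound~\eqref{eq:bound}. We may therefore assume
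\begin{equation}\label{eq:units}
\eta=\rho=1,\quad \ell=\tfrac14,\quad \theta\le\tfrac14,\quad \epsilon=16\theta^4,\quad \gamma=\theta^2,\quad s=\tfrac14\theta^2 .
\end{equation}
Let $T=\lfloor\utime\rfloor+1$, so that a perturbation at time $t$ blocks further ones exactly at times $t+1,\dots,t+T-1$. Put
\[
\beta=1-\theta,\qquad L=\theta T,\qquad \uspace=\frac{\theta^2}{30L},\qquad \ufun=\frac{\theta^2\uspace^2}{16L}=\frac{\theta^6}{14400L^3}.
\]
The hypotheses of Theorem~\ref{thm:main} and the formula $r=16\theta^4\chi^{-5}c^{-8}$ give
\begin{equation}\label{eq:facts}
\tfrac14c\chi\le L\le\tfrac12c\chi,\qquad L\ge250,\qquad \log\kappa\le\log\Lambda\le\tfrac1{25}L,\qquad r\le\uspace,\qquad 2\epsilon r\le\ufun .
\end{equation}

\subsection{Hamiltonian}
As in~\cite{jnj}, progress is measured by $E_t=f(\x_t)+\frac12\norm{\bv_t}^2$.

\begin{lemma}[Descent]\label{lem:ham}
In an unperturbed iteration, $E_{t+1}\le E_t-2\ufun$ if NCE is called, and $E_{t+1}\le E_t-\frac\theta2\norm{\bv_t}^2$ otherwise.
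\end{lemma}

\subsection{Improve or Localize}
A \emph{run} consists of $T$ iterations with perturbations switched off, started from an arbitrary state $(\x_0,\bv_0)$. The run \emph{stalls} if $E_0-E_T<2\ufun$.

\begin{corollary}[Improve or localize]\label{cor:loc}
A stalled run never calls NCE, and $D:=\sum_{t=0}^{T-1}\norm{\bv_t}^2\le\theta^5$. Moreover, for $0\le t<T$,
\[
\x_t,\y_t\in\ball(\x_0,\uspace)\qquad\text{and}\qquad \bv_t^\top\hess f(\x_0)\bv_t\ge-2\theta^2\norm{\bv_t}^2 .
\]
\end{corollary}

\subsection{Main Framework}
It remains to show that stalling is impossible while gradients are large, and unlikely after a perturbation at a saddle.

\begin{lemma}[Large gradient]\label{lem:grad}
In every stalled run, $\norm{\grad f(\x_t)}\le\epsilon$ for some $0\le t<T$.
\end{lemma}

\begin{lemma}[Negative curvature]\label{lem:curv}
Suppose $\lambda_{\min}(\hess f(\tilde\x))<-\sqrt{\rho\epsilon}$. Fix any $\bv_0$, and draw $\x_0$ uniformly from $\ball(\tilde\x,r)$. The run from $(\x_0,\bv_0)$ stalls with probability at most $p:=d\kappa(4L)^8e^{-L/2}$.
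\end{lemma}

A perturbation raises the Hamiltonian by at most $\ufun$. So, until an $\epsilon$-second-order stationary point is visited, the Hamiltonian falls by $\ufun$ in each round of at most $2T$ iterations, with high probability. As it is bounded below by $f^\star$, Theorem~\ref{thm:main} follows.

\section{Conclusions}

The progress of PAGD on large gradients is explained by two energies. The Hamiltonian shows that the momentum of a stalled run is small on average, and the energy of the momentum turns this into a small gradient at an actual iterate. The NCE test serves both: it makes the first energy decrease and keeps the second nonnegative. The remaining factor $\chi^4$ is dictated by the coupling argument, and we do not know the best power for this algorithm.

\appendix

\section{Proof of Hamiltonian Lemmas}\label{app:ham}

We work in the units~\eqref{eq:units}. By Taylor's theorem there is a point $\z_t$ on the segment $[\x_t,\y_t]$ such that
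\begin{equation}\label{eq:test}
f(\x_t)=f(\y_t)-\beta\ip{\grad f(\y_t)}{\bv_t}+\tfrac12\beta^2\,\bv_t^\top\hess f(\z_t)\bv_t .
\end{equation}
Thus NCE is called exactly when $\bv_t\ne0$ and $\bv_t^\top\hess f(\z_t)\bv_t\le-\theta^2\norm{\bv_t}^2$.

\begin{proof}[Proof of Lemma~\ref{lem:ham}]
Suppose NCE is not called. Smoothness, equation~\eqref{eq:test} and the update $\bv_{t+1}=\beta\bv_t-\grad f(\y_t)$ give, respectively,
\begin{align*}
f(\x_{t+1})&\le f(\y_t)-\tfrac12\norm{\grad f(\y_t)}^2,\\
f(\y_t)&\le f(\x_t)+\beta\ip{\grad f(\y_t)}{\bv_t}+\tfrac12\beta^2\theta^2\norm{\bv_t}^2,\\
\tfrac12\norm{\bv_{t+1}}^2&=\tfrac12\beta^2\norm{\bv_t}^2-\beta\ip{\grad f(\y_t)}{\bv_t}+\tfrac12\norm{\grad f(\y_t)}^2 .
\end{align*}
Add these and use $\beta^2(1+\theta^2)\le1-\theta$.

Suppose NCE is called. If $\norm{\bv_t}\ge s$, erasing the momentum lowers the Hamiltonian by at least $s^2/2\ge s^3$. Otherwise $\norm{\z_t-\x_t}\le s$, so $\q^\top\hess f(\x_t)\q\le(s-\theta^2)s^2=-3s^3$, and
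\[
E_{t+1}\le\tfrac12\bigl(f(\x_t+\q)+f(\x_t-\q)\bigr)\le f(\x_t)-\tfrac32s^3+\tfrac16s^3\le E_t-s^3 .
\]
Finally, $s^3=\theta^6/64\ge2\ufun$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loc}]
Lemma~\ref{lem:ham} rules out NCE and gives $D\le4\ufun/\theta\le\theta^5$. For $t<T$, both $\x_t$ and $\y_t$ are at distance at most
\[
2\sum_{j=0}^{T-1}\norm{\bv_j}\le2\sqrt{TD}\le4\sqrt{L\ufun}/\theta=\uspace
\]
from $\x_0$, and hence so is $\z_t$. The last claim follows from $\bv_t^\top\hess f(\z_t)\bv_t\ge-\theta^2\norm{\bv_t}^2$ and $\norm{\hess f(\z_t)-\hess f(\x_0)}\le\uspace\le\theta^2$.
\end{proof}

\section{Proof of Main Result}\label{app:main}

\subsection{Common setup}
Both scenarios start by subtracting two gradient steps. If $\y,\y'\in\ball(\z,R)$, integrating the Hessian along $[\y',\y]$ gives
\begin{equation}\label{eq:diff}
\bigl(\y-\grad f(\y)\bigr)-\bigl(\y'-\grad f(\y')\bigr)=\bigl(\I-\hess f(\z)\bigr)(\y-\y')+\e,\qquad\norm{\e}\le R\norm{\y-\y'} .
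\end{equation}
We apply this first to consecutive steps of one run, and then to simultaneous steps of two runs.

\subsection{Proof for large-gradient scenario}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $\bH=\hess f(\x_0)$ and $\alpha=1-\theta/2$. Define
\[
\K=(\I-\bH)^{-1}-\I+2\theta^2\I,\qquad k_t=\bv_t^\top\K\bv_t,\qquad \bu_t=\bv_t-\alpha\bv_{t-1}.
\]
Since $\norm\bH\le\frac14$, the symmetric matrix $\K$ satisfies $\norm\K\le\frac12$ and $\K\succeq\bH+2\theta^2\I$. Corollary~\ref{cor:loc} therefore gives $k_t\ge0$ for $t<T$. Our second energy is
\[
V_t=2k_t+\norm{\bu_t}^2+\alpha\norm{\bu_{t-1}}^2\qquad(2\le t<T).
\]

\emph{The recursion for the momentum.} Let $2\le t<T$. Apply~\eqref{eq:diff} to $\y_{t-1},\y_{t-2}\in\ball(\x_0,\uspace)$ and multiply by $(\I-\bH)^{-1}$:
\[
(\I-\bH)^{-1}\bv_t=(1+\beta)\bv_{t-1}-\beta\bv_{t-2}+\e_t',\qquad \norm{\e'_t}\le\tfrac43\uspace\bigl(2\norm{\bv_{t-1}}+\norm{\bv_{t-2}}\bigr).
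\]
As $1+\beta=2\alpha$ and $\beta=\alpha^2-\theta^2/4$, this reads
\begin{equation}\label{eq:rec}
\K\bv_t=\alpha\bu_{t-1}-\bu_t+\e_t,\qquad\text{where }\ \e_t=\e_t'+2\theta^2\bv_t+\tfrac14\theta^2\bv_{t-2}.
\end{equation}
By the triangle inequality for square-summable sequences,
\begin{equation}\label{eq:err}
\sum_{t=2}^{T-1}\norm{\e_t}^2\le\bigl(4\uspace+\tfrac94\theta^2\bigr)^2D\le9\theta^4D .
\end{equation}

\emph{The energy contracts.} For $3\le t<T$, put $\bb_t=\alpha^2\bu_{t-2}+\e_t+\alpha\e_{t-1}$. The symmetry of $\K$, and~\eqref{eq:rec} at times $t$ and $t-1$, give
\[
2k_t-2\alpha^2k_{t-1}=2\ip{\bu_t}{\K(\bv_t+\alpha\bv_{t-1})}=2\ip{\bu_t}{\bb_t-\bu_t}\le\norm{\bb_t}^2-\norm{\bu_t}^2 .
\]
Convexity of the squared norm, with weights $\alpha^2$ and $1-\alpha^2\ge\theta/2$, gives
\[
\norm{\bb_t}^2\le\alpha^2\norm{\bu_{t-2}}^2+\tfrac2\theta\norm{\e_t+\alpha\e_{t-1}}^2 .
\]
Combining the last two displays and using $k_{t-1}\ge0$, we obtain
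\begin{equation}\label{eq:contract}
V_t\le\alpha V_{t-1}+\tfrac2\theta\norm{\e_t+\alpha\e_{t-1}}^2 .
\end{equation}

\emph{A small gradient.} Let $T/2\le t<T$. Then $t-2\ge T/3$, so $\alpha^{t-2}\le e^{-L/6}\le(16\kappa)^{-3/2}=\theta^3$ by~\eqref{eq:facts}. Also $V_2\le4D$ directly from its definition. Iterating~\eqref{eq:contract} and using~\eqref{eq:err},
\[
\norm{\bu_t}^2\le V_t\le4\theta^3D+72\theta^3D\le76\,\theta^8 .
\]
There are at least $1/\theta$ such indices $t$, so one of them has $\norm{\bv_{t-1}}^2\le\theta D\le\theta^6$. For this $t$, the vector
\[
\grad f(\y_{t-1})=\beta\bv_{t-1}-\bv_t=-\bu_t-\tfrac\theta2\bv_{t-1}
\]
has norm at most $10\theta^4$. Since $\x_t=\y_{t-1}-\grad f(\y_{t-1})$ and $f$ is $\frac14$-smooth, $\norm{\grad f(\x_t)}\le\frac54\cdot10\theta^4<\epsilon$.
\end{proof}

\subsection{Proof for negative-curvature scenario}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
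Let $\bH=\hess f(\tilde\x)$. Let $m_*$ be the largest eigenvalue of $\I-\bH$, with unit eigenvector $\n$. Then $m_*>1+4\theta^2$, and all eigenvalues of $\I-\bH$ are positive.

Consider two stalled runs with the same initial momentum, started at points $\x_0,\x_0'\in\ball(\tilde\x,r)$ whose difference is parallel to $\n$. We will show that
\begin{equation}\label{eq:width}
\norm{\x_0-\x_0'}\le\theta^2e^{-L/2}.
\end{equation}
Put $\w_t=\x_t-\x_t'$ and $\w_{-1}=\w_0$. For $0\le t<T$, the points $\x_t,\x_t',\y_t,\y_t'$ lie in $\ball(\tilde\x,2\uspace)$ by Corollary~\ref{cor:loc}. Hence~\eqref{eq:diff} gives
\begin{equation}\label{eq:w}
\w_{t+1}=(\I-\bH)\bigl((1+\beta)\w_t-\beta\w_{t-1}\bigr)+\e_t,\qquad\norm{\e_t}\le2\uspace\bigl(2\norm{\w_t}+\norm{\w_{t-1}}\bigr).
\end{equation}

\emph{The characteristic roots.} For an eigenvalue $m$ of $\I-\bH$, let $\mu_m$ and $\nu_m$, with $|\nu_m|\le|\mu_m|$, be the roots of
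\[
P_m(z)=z^2-m\bigl((1+\beta)z-\beta\bigr).
\]
Write $\mu,\nu$ for the roots when $m=m_*$. We have
\[
P_{m_*}(1+\theta)=2\theta^2-(m_*-1)(1+2\theta-\theta^2)<0,\qquad P_{m_*}(m_*)=\beta m_*(1-m_*)<0 .
\]
Thus $0<\nu<\mu$ and $\mu>\max\{1+\theta,m_*\}$.

For every eigenvalue $m$ we claim that $|\nu_m|\le1$ and $|\mu_m|\le\mu$. The first bound follows from $\mu_m\nu_m=m\beta$ if $m\le1$, and from $P_m(1)<0<P_m(0)$ if $m>1$. It implies the second if the roots are complex conjugates. Real roots are positive, because their sum and product are, and they are at most $\mu$ because $P_m\ge P_{m_*}>0$ on $(\mu,\infty)$.

\emph{The runs separate.} Solving~\eqref{eq:w} by superposition gives
\[
\w_t=h_t\w_0+\sum_{j=0}^{t-1}\bG_{t-1-j}\,\e_j .
\]
Here $\bG_k$ acts on the $m$-eigenspace as multiplication by $\sum_{i=0}^k\mu_m^i\nu_m^{k-i}$, so
\[
\norm{\bG_k}\le\sum_{i=0}^k\mu^i\le\mu^{k+1}/\theta .
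\]
The scalar $h_t$ equals $\omega\mu^t+(1-\omega)\nu^t$, where $\omega$ is determined by $h_1=m_*$. Since $\frac12(\mu+\nu)=\frac12(1+\beta)m_*\le m_*\le\mu$, we have $\frac12\le\omega\le1$, and so $\frac12\mu^t\le h_t\le\mu^t$.

Let $M=\max_{0\le t<T}\mu^{-t}\norm{\w_t}$. Then $\norm{\e_j}\le6\uspace M\mu^j$, so for $0\le t<T$,
\[
\norm{\w_t-h_t\w_0}\le\frac{6\uspace T}{\theta}M\mu^t=\frac15M\mu^t .
\]
This first gives $M\le\norm{\w_0}+M/5$, that is, $M\le\frac54\norm{\w_0}$. It then gives $\norm{\w_t}\ge(\frac12-\frac14)\mu^t\norm{\w_0}$. But $\norm{\w_{T-1}}\le4\uspace$, so $\norm{\w_0}\le16\uspace(1+\theta)^{1-T}\le20\uspace e^{-L/2}$. This proves~\eqref{eq:width}.

\emph{Volume.} By~\eqref{eq:width}, the starting points in $\ball(\tilde\x,r)$ whose runs stall meet each line parallel to $\n$ in a set of diameter at most $\theta^2e^{-L/2}$. Their volume is therefore at most $\theta^2e^{-L/2}B$, where $B$ is the $(d-1)$-dimensional volume of the central section of the ball. The ball contains the double cone over this section, whose volume is $2rB/d$. So the probability of stalling is at most
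\[
\frac{d\theta^2}{2r}e^{-L/2}=\frac12d\kappa\chi^5c^8e^{-L/2}\le p .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Divide the iterations into rounds. The first starts at time $0$, and each starts at a time $t$ when perturbations are not blocked. There are two cases.

If $\norm{\grad f(\x_j)}>\epsilon$ for all $t\le j<t+T$, end the round at $t+T$. The round is a run, and by Lemma~\ref{lem:grad} it lowers the Hamiltonian by at least $2\ufun$.

Otherwise let $j$ be the first time in this range with $\norm{\grad f(\x_j)}\le\epsilon$, and end the round at $j+T$. By Lemma~\ref{lem:ham}, $E_j\le E_t$. A perturbation occurs at time $j$ and raises the Hamiltonian by at most $\epsilon r+r^2/8\le2\epsilon r\le\ufun$. It is followed by a run. Say that the round \emph{fails} if $\x_j$ is not an $\epsilon$-second-order stationary point and this run stalls. By Lemma~\ref{lem:curv}, failure has probability at most $p$, conditionally on the past.

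In both cases, a round that neither fails nor visits an $\epsilon$-second-order stationary point lowers the Hamiltonian by at least $\ufun$. Let $N=\lfloor(f(\x_0)-f^\star)/\ufun\rfloor+1$. Since $E_0=f(\x_0)$ and $E_t\ge f^\star$, the first $N$ rounds cannot all be of this kind. Hence, with probability at least $1-Np$, an $\epsilon$-second-order stationary point is visited within $2TN$ iterations.

In the units~\eqref{eq:units} we have $\sqrt{\epsilon^3/\rho}=64\theta^6$. Therefore
\[
N\le1+10^6L^3\,(f(\x_0)-f^\star)\sqrt{\rho/\epsilon^3}.
\]
Together with $T\le2c\chi\sqrt\kappa$ and $L\le c\chi$, this shows that $2TN$ obeys~\eqref{eq:bound}. As $\kappa\sqrt{\rho/\epsilon^3}=\ell/\epsilon^2$, it also gives $d\kappa N\le10^6L^3\delta\Lambda$. Finally, $\Lambda\le e^{L/25}$ and $L\ge250$ imply
\[
Np\le\delta\cdot10^6\,4^8L^{11}e^{-0.46L}\le\delta .\qedhere
\]
\end{proof}

\section{The Two Provisos}\label{app:examples}

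These examples are not used in the proof. They show that the provisos of Section~\ref{sec:result} concern the statement itself. Fix $c$.

\medskip
\noindent\textbf{The additive term:} Take $f(x)=x^2/2$, $x_0=1$ and $\epsilon=\delta=\Delta_f=\frac12$. Any $\ell\ge1$ and any small $\rho>0$ are admissible. By induction, $-t\eta\le v_t\le0$ and $x_t\ge1-t^2\eta\ge\frac34$ for $t\le\sqrt\ell$. So more than $\sqrt\ell$ iterations are needed, whatever $\rho$ is. For fixed $\ell$, the original bound has order $\rho^{1/4}\log^6(1/\rho)$, which tends to $0$ with $\rho$.

\medskip
\noindent\textbf{The logarithm:} The quantity $A=d\ell\Delta_f/(\rho\epsilon\delta)$ depends on the unit of length. Replace $f(\x)$ by $f(a\x)$, and $(\ell,\rho,\epsilon)$ by $(a^2\ell,a^3\rho,a\epsilon)$. For fixed $\chi$ this only rescales the trajectory, and it preserves $\ell^{1/2}\rho^{1/4}\epsilon^{-7/4}$, but it divides $A$ by $a^2$. We can thus arrange $\log A=1$ for any $\delta$. Without a condition such as~\eqref{eq:log}, PAGD with $\chi=1$ would have to succeed \emph{almost surely} within a fixed number $n$ of iterations.

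To see that it does not, take $f(x^{(1)},x^{(2)})=\cos x^{(1)}+\sigma\sin x^{(2)}$ with $0<\sigma<\frac18$, and $\x_0=0$, $\ell=\rho=1$, $\epsilon=\frac14$, $\Delta_f=3$. Then $n$ can be chosen independently of $\sigma$. Suppose first that all perturbations are zero. For small $\sigma$, the points $\x_t,\y_t$ with $t\le n$ have $x^{(1)}=0$ and $|x^{(2)}|<1$. Their gradients have norm strictly below $\epsilon$, and their Hessians have the eigenvalue $-1<-\sqrt{\rho\epsilon}$. For $1\le t\le n$ the momentum is nonzero and the curvature along it is at least $-\sigma>-\gamma$, so the NCE inequality fails strictly. By continuity, the same branches are taken for all sufficiently small perturbations, and no iterate up to time $n$ is $\epsilon$-second-order stationary. This event has positive probability.

\end{document}
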